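\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sn}{^{(n)}}
\newcommand{\convlaw}{\overset{\mathrm{law}}{\longrightarrow}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Bridges and truncations by plane rotations]{Bridges and truncations of Haar matrices: a proof by plane rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take a Haar matrix in $\mathbb U(n)$ or $\mathbb O(n)$, and keep each row with probability $s$ and each column with probability $t$, independently. Beffara, Donati-Martin and Rouault found the quenched and annealed Gaussian limits of the squared Frobenius norm of this submatrix, as a process in $(s,t)$. Their proof rests on the limit theorem for deterministic truncations, which was obtained by Weingarten calculus. We give a short, elementary proof of all three limits. Rotating two rows of the matrix gives an integration by parts formula, from which both tightness and asymptotic normality follow. The argument also proves the second conjecture of those authors, in which the matrices are frozen and only the truncation is random.
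\end{abstract}

\maketitle

\section{Introduction}

Let $U$ be Haar distributed in the unitary or orthogonal group of size $n$, and add up the $|U_{ij}|^2$ over the upper left corner with $\lfloor ns\rfloor$ rows and $\lfloor nt\rfloor$ columns. Donati-Martin and Rouault \cite{DMR} showed that the fluctuations of this sum are of order one, and that as a process in $(s,t)$ they converge to a multiple of the tied-down bivariate Brownian bridge. The analogue for permutation matrices is due to Chapuy \cite{Chapuy}. Related one-parameter results on partial traces are in Rains \cite{Rains} and Nagel \cite{Nagel}.

In \cite{BDR}, Beffara, Donati-Martin and Rouault choose the rows and columns at random, and regard this choice as an environment. Their main theorem gives one limit in a fixed environment (quenched) and another, on the scale $n^{1/2}$, when the environment is averaged (annealed). They deduce both from \cite{DMR} by a time change, so most of the work lies in that earlier paper. There, cumulants of all orders are expanded in Weingarten functions and estimated with the help of \cite{CS,MSS}. The two groups are treated separately, and tightness comes from a bound on the fourth cumulant and the criterion of Bickel and Wichura \cite{BW}. The annealed limit has a second proof \cite{DMR2}, by Lindeberg replacement, Weingarten asymptotics and a criterion of Davydov and Zitikis. That proof does not give tightness at the quenched scale.

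We prove the whole theorem directly from the invariance of the Haar measure, for both groups at once. Invariance under a rotation of two rows gives a formula of the type
\[
\E[Z\varphi(Z)]=\E[\Gamma\varphi'(Z)]
\]
for the centered statistics $Z$ under study. The variable $\Gamma$ has a deterministic bound, which gives tightness. Invariance under a permutation of at most four rows lets us replace $\Gamma$ by a constant, up to a small error, which gives the Gaussian limit and its covariance. The only explicit Haar integral we use is $\E|U_{ij}|^2=1/n$, and we invoke no concentration inequality or normal approximation theorem. Beyond the basic facts on weak convergence, we quote only Kolmogorov's tightness criterion and the theorems of Glivenko--Cantelli and Donsker.

Several ingredients are borrowed. Small rotations were brought into normal approximation by Stein \cite{Stein} and developed by E.~Meckes \cite{Meckes1,Meckes2} and by Chatterjee and Meckes \cite{CM}; see also \cite{GM}. Our formula is an explicit case of the identity for Laplace eigenfunctions that underlies \cite{Meckes2}. The usual next step there is to estimate the variance of $\Gamma$, which here is an integral of degree eight. We avoid it by the permutation argument, which is in the spirit of Bolthausen's coupling \cite{Bolt}. Deriving moment bounds from such an identity follows Chatterjee \cite{Chat}, and the differential equation for the characteristic function follows Tikhomirov \cite{Tikh}. Finally, the sorting identity \eqref{sort} and the decomposition \eqref{decomp} are taken from \cite{BDR}, and are checked again below.

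Section~2 fixes the notation and Section~3 states the results. They are proved in Section~4. In Section~5 we deduce Conjecture~2 of \cite{BDR}.

\section{Notation}

\subsection{The main statistics}

Throughout, $n\ge2$ and $U$ has the Haar distribution $\pi\sn$, either on $\mathbb U(n)$, in which case $\beta'=1$, or on $\mathbb O(n)$, in which case $\beta'=1/2$. The environment $\omega=(R_i,C_j)_{i,j\ge1}$ consists of independent uniform variables on $[0,1]$. It is independent of $U$, and its law is written $d\omega$. For functions $f,g$ on $[0,1]$ we put $(f\otimes g)(s,t)=f(s)g(t)$, and $I$ is the identity function.

The deterministic and random truncations give the processes
\[
T\sn_{s,t}=\sum_{i\le ns,\ j\le nt}|U_{ij}|^2,
\qquad
\mathcal T\sn_{s,t}=\sum_{i,j=1}^n|U_{ij}|^2\,\mathbf 1_{R_i\le s}\mathbf 1_{C_j\le t}.
\]
The numbers of rows and columns kept are
\[
S\sn_s=\#\{i\le n:R_i\le s\},\qquad {S'}\sn_t=\#\{j\le n:C_j\le t\}.
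\]
We set $\widetilde S\sn=n^{-1/2}(S\sn-nI)$, $\widetilde{S'}\sn=n^{-1/2}({S'}\sn-nI)$ and
\[
\mathcal V\sn=\mathcal T\sn-n^{-1}S\sn\otimes{S'}\sn .
\]

Two-parameter processes take values in the Skorokhod space $D([0,1]^2)$ of \cite{BW}. Its topology is defined as in dimension one, with a separate time change in each coordinate. In particular, the Skorokhod distance is at most the uniform distance.

\subsection{Gaussian processes and bridges}

Let $B_0,B_0'$ be independent Brownian bridges, and let
\[
\mathcal W^{(\infty)}=B_0\otimes I+I\otimes B'_0 .
\]
We write $W^{(\infty)}$ for the tied-down bivariate bridge, that is, the continuous centered Gaussian process with
\[
\E[W^{(\infty)}_{s,t}W^{(\infty)}_{s',t'}]=(s\wedge s'-ss')(t\wedge t'-tt').
\]

\subsection{A bilinear form}

For $a,a'\in\mathbb R^n$, let $|a|_\infty=\max_i|a_i|$, let $|a|_2^2=n^{-1}\sum_ia_i^2$ (note the normalization), and let
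\begin{equation}\label{cov}
c(a,a')=\frac1n\sum_ia_ia'_i-\frac1{n^2}\sum_{i,k}a_ia'_k
=\frac1{2n^2}\sum_{i\ne k}(a_i-a_k)(a'_i-a'_k)
\end{equation}
be the empirical covariance. For $a,b\in\mathbb R^n$ define
\[
F(a,b)=\sum_{i,j=1}^na_ib_j\Big(|U_{ij}|^2-\frac1n\Big).
\]
Adding a constant to all the $b_j$ does not change $F(a,b)$. The Hermitian matrix $X=U\diag(b)U^*$ has entries $X_{ik}=\sum_jb_jU_{ij}\overline{U_{kj}}$ and trace $\sum_jb_j$. So, by \eqref{cov},
\begin{equation}\label{FX}
F(a,b)=\sum_ia_iX_{ii}-\frac1n\sum_{i,j}a_ib_j
=\frac1{2n}\sum_{i\ne k}(a_i-a_k)(X_{ii}-X_{kk}).
\end{equation}
The norm of $L^p(\pi\sn)$ is written $\|\cdot\|_p$.

\section{Convergence in distribution}

The arrow $\convlaw$ stands for convergence in distribution as $n\to\infty$, in $D([0,1]^2)$ unless another space is named. The first statement is the theorem of \cite{DMR}. We do not assume it; it will be proved on the way.

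\begin{thm}\label{det}
Under $\pi\sn$, we have $T\sn-\E T\sn\convlaw\sqrt{\beta'^{-1}}\,W^{(\infty)}$.
\end{thm}

The second is the main theorem of \cite{BDR}.

\begin{thm}\label{main}
\begin{enumerate}
\item (Quenched) For $d\omega$-almost every $\omega$, under $\pi\sn$,
\[
\mathcal V\sn(\omega,\cdot)\convlaw\sqrt{\beta'^{-1}}\,W^{(\infty)}.
\]
\item (Annealed) Under $d\omega\otimes\pi\sn$,
\[
n^{-1/2}\big(\mathcal T\sn-\E\mathcal T\sn\big)\convlaw\mathcal W^{(\infty)}.
\]
\end{enumerate}
\end{thm}

\section{Proofs by rotation}

\subsection{Preliminaries}

Given deterministic vectors $a^1,b^1,\dots,a^m,b^m$ in $\mathbb R^n$, we write
\[
Z=\sum_{r=1}^mF(a^r,b^r),\qquad X^r=U\diag(b^r)U^*,
\]
where the superscript $r$ is a label.

\begin{lem}\label{ibp}
Let $a,b\in\mathbb R^n$ and $X=U\diag(b)U^*$. For every $C^1$ function $\varphi:\mathbb R\to\mathbb C$,
\[
\E[F(a,b)\varphi(Z)]=\frac1{2\beta'n}\sum_{r=1}^m\sum_{i\ne k}(a_i-a_k)(a^r_i-a^r_k)
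\E\big[\re(X_{ik}\overline{X^r_{ik}})\,\varphi'(Z)\big].
\]
\end{lem}

\begin{proof}
Fix $i\ne k$. Let $G_\theta U$ be obtained from $U$ by replacing its rows $u_i$ and $u_k$ by $u_i\cos\theta+u_k\sin\theta$ and $u_k\cos\theta-u_i\sin\theta$. For a $C^1$ function $f$ on the group, put $\partial f(U)=\frac{d}{d\theta}f(G_\theta U)|_{\theta=0}$. Since $G_\theta U$ is Haar distributed and the group is compact, $\E\partial f=0$.

From $\partial u_i=u_k$ and $\partial u_k=-u_i$ we get
\[
\partial X_{ik}=X_{kk}-X_{ii},\qquad \partial X_{ii}=-\partial X_{kk}=2\re X_{ik},
\]
and the other diagonal entries do not move. The same holds for each $X^r$, so $\partial Z=2\sum_r(a^r_i-a^r_k)\re X^r_{ik}$ by \eqref{FX}. The choice $f=\varphi(Z)\re X_{ik}$ gives
\begin{equation}\label{pair}
\E[(X_{ii}-X_{kk})\varphi(Z)]=\sum_r(a^r_i-a^r_k)\E\big[2\re X_{ik}\re X^r_{ik}\,\varphi'(Z)\big].
\end{equation}

In this formula, $2\re X_{ik}\re X^r_{ik}$ may be replaced by $\beta'^{-1}\re(X_{ik}\overline{X^r_{ik}})$. In the orthogonal case the two are equal. In the unitary case, multiplying row $i$ by $\ii=\sqrt{-1}$ preserves $\pi\sn$ and $Z$, and turns $\re X_{ik}\re X^r_{ik}$ into $\im X_{ik}\im X^r_{ik}$; these two products add up to $\re(X_{ik}\overline{X^r_{ik}})$. It remains to multiply \eqref{pair} by $(a_i-a_k)/(2n)$, sum over $i\neq k$, and use \eqref{FX}.
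\end{proof}

The first consequence is a moment bound.

\begin{lem}\label{mom}
For $a,b\in\mathbb R^n$ and every even integer $p\ge2$,
\[
\|F(a,b)\|_p\le2\sqrt p\,\min\big(|a|_2|b|_\infty,\ |a|_\infty|b|_2\big).
\]
\end{lem}

\begin{proof}
Lemma~\ref{ibp} with $Z=F(a,b)$ and $\varphi(x)=x^{p-1}$ reads $\E Z^p=(p-1)\E[\Gamma Z^{p-2}]$, where
\[
\Gamma=\frac1{2\beta'n}\sum_{i\ne k}(a_i-a_k)^2|X_{ik}|^2
\le\frac4n\sum_ia_i^2\sum_k|X_{ik}|^2\le4|a|_2^2|b|_\infty^2 .
\]
The last step holds because $X$ has operator norm $|b|_\infty$. Hence $\|Z\|_p^p\le4p\,|a|_2^2|b|_\infty^2\|Z\|_p^{p-2}$, which gives the first bound. Replacing $U$ by $U^*$, which is also Haar distributed, exchanges $a$ and $b$.
\end{proof}

The second consequence is asymptotic normality.

\begin{prop}\label{clt}
Suppose that $|a^r|_\infty,|b^r|_\infty\le K$ for all $r\le m$, and let
\[
v=\beta'^{-1}\sum_{q,r=1}^mc(a^q,a^r)\,c(b^q,b^r).
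\]
Then $\E e^{\ii Z}=e^{-v/2}+O(n^{-1/2})$, with a constant depending only on $m$ and $K$.
\end{prop}

\begin{proof}
All implied constants depend only on $m$ and $K$. After doubling $K$, we may assume that $\sum_jb^r_j=0$ for every $r$. Then
\begin{equation}\label{entries}
\|X^r_{ik}\|_4=O(n^{-1/2})\qquad\text{for all }i,k,r.
\end{equation}
For $i=k$ this follows from Lemma~\ref{mom}, since $X^r_{ii}=F(e_i,b^r)$ and the basis vector $e_i$ has $|e_i|_2=n^{-1/2}$. For $i\ne k$, the variable $2\re X^r_{ik}$ is the value of $X^r_{ii}-X^r_{kk}$ at the Haar matrix $G_{\pi/4}U$. The imaginary part vanishes in the orthogonal case, and has the law of the real part in the unitary case. This proves \eqref{entries}.

Let $\varphi(x)=e^{\ii\lambda x}$ with $\lambda\in[0,1]$, so that $|\varphi'|,|\varphi''|\le1$. Fix $q,r$ and put
\[
y_{ik}=\E\big[\re(X^q_{ik}\overline{X^r_{ik}})\,\varphi'(Z)\big].
\]
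We evaluate the off-diagonal $y_{ik}$ by showing that they are nearly equal and computing their sum.

For $i\ne k$, take a permutation $\sigma$ with $\sigma(1)=i$ and $\sigma(2)=k$ that fixes every index outside $\{1,2,i,k\}$. The substitution $U\mapsto(U_{\sigma(\ell)j})_{\ell,j}$ preserves $\pi\sn$. It turns $X^q_{12},X^r_{12}$ into $X^q_{ik},X^r_{ik}$, and it turns $Z$ into $Z+\Delta$, where
\[
\Delta=\sum_{r'=1}^m\ \sum_{\ell\in\{1,2,i,k\}}a^{r'}_\ell\big(X^{r'}_{\sigma(\ell)\sigma(\ell)}-X^{r'}_{\ell\ell}\big).
\]
Thus $y_{12}=\E[\re(X^q_{ik}\overline{X^r_{ik}})\varphi'(Z+\Delta)]$. By H\"older's inequality and \eqref{entries},
\[
|y_{ik}-y_{12}|\le\|X^q_{ik}\|_4\,\|X^r_{ik}\|_4\,\|\Delta\|_2=O(n^{-3/2}).
\]
On the other hand, $\sum_{i,k}X^q_{ik}\overline{X^r_{ik}}=\Tr(X^qX^r)=n\,c(b^q,b^r)$ is deterministic, and $y_{ii}=O(n^{-1})$ by \eqref{entries}. Therefore
\[
n\,c(b^q,b^r)\E\varphi'(Z)=\sum_{i,k}y_{ik}=n(n-1)y_{12}+O(n^{1/2}),
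\]
and so
\[
y_{ik}=n^{-1}c(b^q,b^r)\E\varphi'(Z)+O(n^{-3/2})\qquad(i\ne k).
\]

Insert this in Lemma~\ref{ibp} with $(a,b)=(a^q,b^q)$, use \eqref{cov}, and sum over $q$:
\[
\E[Z\varphi(Z)]=v\E\varphi'(Z)+O(n^{-1/2}).
\]
For $\psi(\lambda)=\E e^{\ii\lambda Z}$ this says that $\psi'(\lambda)=-v\lambda\psi(\lambda)+O(n^{-1/2})$ on $[0,1]$. Since $v=O(1)$, the derivative of $e^{v\lambda^2/2}\psi(\lambda)$ is $O(n^{-1/2})$. Integrating it from $0$ to $1$ gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{det}}

As Chapuy \cite{Chapuy} does for permutations, we work with a continuous interpolation. For $s\in[0,1]$ define $h^s\in[0,1]^n$ by $h^s_i=\min\big(1,(ns-i+1)_+\big)$. This vector is nondecreasing in $s$, its coordinates have mean $s$, and $h^{k/n}$ is the indicator of $\{1,\dots,k\}$. Set
\[
Y\sn(s,t)=F(h^s,h^t).
\]
We claim that
\begin{equation}\label{cont}
Y\sn\convlaw\sqrt{\beta'^{-1}}\,W^{(\infty)}\qquad\text{in }C([0,1]^2).
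\end{equation}

\emph{Finite-dimensional laws.} If $s\le s'$, then $h^s_ih^{s'}_i=h^s_i$ for all $i$ but at most one. Hence $c(h^s,h^{s'})\to s\wedge s'-ss'$ for all $s,s'$. Apply Proposition~\ref{clt} with $a^r=\mu_rh^{s_r}$ and $b^r=h^{t_r}$, for arbitrary real $\mu_1,\dots,\mu_m$. It shows that the characteristic function of $(Y\sn(s_r,t_r))_{r\le m}$ converges to that of $(\sqrt{\beta'^{-1}}\,W^{(\infty)}_{s_r,t_r})_{r\le m}$.

\emph{Tightness.} Kolmogorov's criterion \cite[Corollary 16.9]{Kall} states that continuous processes $Y\sn$ vanishing at the origin are tight in $C([0,1]^2)$ if
\[
\E|Y\sn(x)-Y\sn(x')|^p\le M|x-x'|^{2+\varepsilon}\qquad(x,x'\in[0,1]^2)
\]
for some $p,M,\varepsilon>0$ independent of $n$. For $s\le s'$, the coordinates of $h^{s'}-h^s$ lie in $[0,1]$ and have mean $s'-s$, so $|h^{s'}-h^s|_2^2\le s'-s$. By bilinearity and Lemma~\ref{mom},
\begin{align*}
\|Y\sn(s',t')-Y\sn(s,t)\|_6&\le\|F(h^{s'}-h^s,h^{t'})\|_6+\|F(h^s,h^{t'}-h^t)\|_6\\
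&\le2\sqrt6\,\big(|s'-s|^{1/2}+|t'-t|^{1/2}\big).
\end{align*}
The criterion holds with $p=6$ and $\varepsilon=1$, and \eqref{cont} follows.

Now let $f_n,g_n:[0,1]\to[0,1]$ be deterministic, nondecreasing and right-continuous, and suppose that they converge uniformly to $I$. Tightness in $C([0,1]^2)$ controls the modulus of continuity of $Y\sn$ uniformly in $n$. So $\sup_{s,t}|Y\sn(f_n(s),g_n(t))-Y\sn(s,t)|\to0$ in probability, and
\begin{equation}\label{change}
\big(Y\sn(f_n(s),g_n(t))\big)_{s,t}\convlaw\sqrt{\beta'^{-1}}\,W^{(\infty)}\qquad\text{in }D([0,1]^2).
\end{equation}
Since $\E|U_{ij}|^2=1/n$, the case $f_n(s)=g_n(s)=\lfloor ns\rfloor/n$ is Theorem~\ref{det}. \qed

\subsection{Proof of Theorem~\ref{main}}

\subsubsection{The quenched limit}

Fix $\omega$. Choose permutations $\rho,\tau$ with $R_{\rho(1)}\le\dots\le R_{\rho(n)}$ and $C_{\tau(1)}\le\dots\le C_{\tau(n)}$. The matrix $U'=(U_{\rho(i)\tau(j)})_{i,j}$ is Haar distributed. We have $R_{\rho(i)}\le s$ exactly when $i\le S\sn_s$, and likewise for columns. Hence, for all $s,t$,
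\begin{equation}\label{sort}
\mathcal V\sn_{s,t}(\omega,U)=Y\sn\big(n^{-1}S\sn_s,\ n^{-1}{S'}\sn_t\big)(U').
\end{equation}
By the Glivenko--Cantelli theorem, for almost every $\omega$ the functions $n^{-1}S\sn$ and $n^{-1}{S'}\sn$ converge uniformly to $I$. For every such $\omega$, \eqref{change} gives (1).

\subsubsection{The annealed limit}

We have $\E\mathcal T\sn=nI\otimes I$. Expanding the product $S\sn\otimes{S'}\sn$ gives
\begin{equation}\label{decomp}
\begin{split}
n^{-1/2}\big(\mathcal T\sn-nI\otimes I\big)
={}&\big(\widetilde S\sn\otimes I+I\otimes\widetilde{S'}\sn\big)\\
&+n^{-1/2}\,\widetilde S\sn\otimes\widetilde{S'}\sn+n^{-1/2}\,\mathcal V\sn .
\end{split}
\end{equation}
By Donsker's theorem for the uniform empirical process \cite{Bill} and independence, $(\widetilde S\sn,\widetilde{S'}\sn)\convlaw(B_0,B_0')$ in $D([0,1])\times D([0,1])$. The map $(f,g)\mapsto f\otimes I+I\otimes g$ from this space to $D([0,1]^2)$ is continuous, as one sees by using the time changes for $f$ and $g$ in the two coordinates. So the first term of \eqref{decomp} converges in law to $\mathcal W^{(\infty)}$. The uniform norms of $\widetilde S\sn$ and $\widetilde{S'}\sn$ are tight, so the second term tends to $0$ uniformly, in probability.

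For the third term, \eqref{sort} and Lemma~\ref{mom} give, for every $\omega$,
\begin{equation}\label{sup}
\int\sup_{s,t}\big|n^{-1/2}\mathcal V\sn_{s,t}\big|^8\,d\pi\sn
\le\frac1{n^4}\sum_{k,l=1}^n\|F(h^{k/n},h^{l/n})\|_8^8\le\frac{2^{20}}{n^2}.
\end{equation}
So this term also tends to $0$ uniformly, in probability, and (2) follows. \qed

\section{About a conjecture of Beffara, Donati-Martin and Rouault}

One may also freeze the matrices and keep only the randomness of the truncation. Conjecture~2 of \cite{BDR} predicts that the limit is still $\mathcal W^{(\infty)}$, however the matrices of different sizes are coupled. This follows from the summability of the bound \eqref{sup}.

\begin{thm}
Let $\pi$ be any probability measure on $\prod_n\mathbb U(n)$, or on $\prod_n\mathbb O(n)$, whose marginals are the Haar measures. For $\pi$-almost every sequence $u=(U\sn)_n$, under $d\omega$,
\[
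n^{-1/2}\big(\mathcal T\sn(\cdot,U\sn)-nI\otimes I\big)\convlaw\mathcal W^{(\infty)}.
\]
\end{thm}

\begin{proof}
By \eqref{sup}, the series $\sum_n\sup_{s,t}|n^{-1/2}\mathcal V\sn_{s,t}(\omega,U\sn)|^8$ has finite integral under $d\omega\otimes\pi$. By Fubini's theorem, for $\pi$-almost every $u$ it converges for almost every $\omega$. For such $u$, the last term of \eqref{decomp} tends to $0$ uniformly, $d\omega$-almost surely. The other two terms depend only on $\omega$, and we have seen that their sum converges in law to $\mathcal W^{(\infty)}$.
\end{proof}

\end{document}
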